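# The Exponential Rate of Generalization for Recurrent Neural Networks on a Finite Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-based bounds for recurrent neural networks (RNNs) ask for at least about $M^{2t}$ samples, where $t$ is the sequence length and $M>1$ bounds the spectral norm of the recurrent matrix. A vocabulary of $q$ tokens produces only $q^t$ sequences, so these bounds are uninformative once $M\ge\sqrt q$. We determine the true exponential rate for ReLU RNNs of unrestricted width with bounded Frobenius norms. We prove that $q^{\theta t}\,\mathrm{poly}(t)$ samples suffice, where $\theta$ is an explicit piecewise rational function of $\log M/\log q$, given by a variant of the online bidding problem. A lower bound for all estimators matches this exponent as the permitted stable rank grows. The critical spectral norm is $q^2$. Below it, the sample complexity is exponentially smaller than both $M^{2t}$ and $q^t$. At and above it, $\theta=1$. For example, $\theta=2/3$ at $M=\sqrt q$ and $\theta=8/9$ at $M=q$.

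## 1. Introduction

Recurrent neural networks process a sequence by applying one transition map repeatedly. A perturbation of an early input can therefore be multiplied by the recurrent matrix $U$ many times. Generalization bounds based on the norms of the weights reflect this through a factor that is exponential in the sequence length [1–4].

Cheng, Huang and Ma [1] study vanilla RNNs whose weight matrices have bounded Frobenius norms, with or without an additional constraint $\|U\|_\sigma\le M$. For ReLU, the leading term of their bound grows like $M^t$. They observe that $M>1$ is typical, and they evaluate the bound on three text corpora. Their theory treats each input as an arbitrary vector of bounded norm, while every input in those corpora is one of finitely many tokens. This suggests a question:

*On a fixed vocabulary, how fast does the sample complexity of this class really grow with $t$?*

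For arbitrary inputs of unrestricted dimension, a sample size of order $M^{2t}$ is necessary. A single unit can read a linear function of the first input and amplify it in the remaining steps, as in the feed-forward example recalled in [8]. That example needs exponentially many different first inputs. With $q$ tokens, diversity accumulates only over time, and later tokens have fewer steps in which to be amplified. The norm-based estimate and the count of all sequences together suggest the rate $\min\{M^2,q\}^t$, with a transition at $M=\sqrt q$.

In this paper, we show that this rate is too large and that the transition occurs at $M=q^2$. The mechanism is as follows. To memorize labels, a network uses the oldest tokens to retrieve a table of answers, and then uses newer blocks of tokens to narrow the table down. Under a Frobenius constraint, passing a table of $N$ entries through $U$ reduces its amplitude by about $\sqrt N$. Each block must be old enough to have been amplified past the accumulated losses. Choosing the block lengths is a variant of online bidding, and the classical competitive ratio $4$ becomes the threshold $M^2=q^4$. Our upper bound shows that no network does exponentially better than this scheme.

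## 2. Contributions and related work

Put $c=2\log M/\log q$, so that $M^{2t}=q^{ct}$. Our contributions are the following.

- We prove width-independent covering, Rademacher and generalization bounds with effective dimension $q^{\theta(c)t}\,\mathrm{poly}(t)$. The exponent satisfies $\theta(c)<\min\{c,1\}$ for every $0<c<4$.
- We construct networks that shatter $q^{(\theta(c)-2/L-o(1))t}$ sequences with a fixed margin, using $\|U\|_F\le M\sqrt{L+1}$. All their norms are bounded independently of $t$.
- We obtain the same exponent for the minimax estimation error. For the class with Frobenius constraints alone, we show that the exponent is asymptotically exact for large vocabularies.

Table 1 compares the growth rates. For results about feed-forward networks, it gives the value of their norm factor for $t$ layers with the norms of $U$, where $\|U\|_F\le B_U$.

**Table 1.** Exponential part of the sufficient sample size.

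| Method | Independent of width | Growth in $t$ |
|---|---|---|
| Spectrally normalized bounds [1, 2, 5] | no | $M^{2t}$ |
| Golowich, Rakhlin and Shamir [6]; Sellke [7] | yes | $B_U^{2t}$ |
| Shamir [8] | yes | $M^{4t}$ |
| Counting the sequences | yes | $q^t$ |
| This paper | yes | $q^{\theta(c)t}$ |

The Rademacher bound in [1] is stated with a factor $\log(n)/n$. This cannot hold in general, since a loss class containing the constants $0$ and $1$ on the sample has Rademacher complexity at least $(8n)^{-1/2}$. Table 1 reads that bound with the usual factor $n^{-1/2}$.

For RNNs of a fixed size, Koiran and Sontag [9] and Fathollah Pour and Ashtiani [10] prove lower bounds proportional to $t$ times the number of weights. On Euclidean domains, Siegel and Xu [11] determine the entropy of shallow norm-bounded networks, and Maiale [12] shows that a second hidden layer increases it under row-sum constraints. These results do not determine the rate studied here.

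Our upper bound uses several known ideas: layer-by-layer covering [5], Maurey sampling [13], and unbiased random descriptions [14]. The closest argument is Shamir's [8], which samples hidden units according to the column norms of the next matrix. Sampling the terms of a telescoping sum at different rates is familiar from entropy bounds for convex hulls [11, 15] and from multilevel Monte Carlo [16]. The new step is to track the sampling error at all prefix lengths at once, and to solve the resulting recursion through online bidding [17]. Our lower bound uses table lookup by blocks, an idea from circuit synthesis [18].

Section 3 gives the generalization bounds and their sharpness. Section 4 treats estimation error, Section 5 compares the exponents numerically, and Section 6 concludes. The proofs are in the appendices.

### 2.1. Notations

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_\sigma$ for the Frobenius and spectral norms. The $i$-th row and column of $A$ are $A_{i\cdot}$ and $A_{\cdot i}$. The $\epsilon$-covering number of $\mathcal F$ in $L^2(\mu)$ is $\mathcal N(\mathcal F,\epsilon,\mu)$, and the centers need not belong to $\mathcal F$. The constant $C$ may change from line to line.

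## 3. Generalization bounds on token sequences

### 3.1. The network class and the risk

For an input $X=(x_1,\dots,x_t)$, the network computes
$$
h_0=0,\qquad h_s=\sigma(Uh_{s-1}+Wx_s),\qquad f(X)=Vh_t\in\mathbb R^{d_y},
$$
where $\sigma$ is the entrywise ReLU. Fix $1<M\le B_U$ and $B_V,B_W>0$. The class $\mathcal F_t$ consists of all such functions, **of every hidden width**, with
$$
\|U\|_\sigma\le M,\quad \|U\|_F\le B_U,\quad \|V\|_F\le B_V,\quad \|W\|_F\le B_W .
$$
Taking $M=B_U$ gives the class with Frobenius constraints alone.

For a loss $\ell$, the risk is $\mathcal R(f)=\mathbb E\,\ell(f(X),z)$. Its empirical version on an i.i.d. sample $S$ of size $n$ is $\widehat{\mathcal R}(f)$. The associated loss class is $\mathcal F_{\ell,t}$.

### 3.2. Assumptions

**Assumption 1.** The inputs belong to a set $\mathcal X_t$ of sequences with $|x_s|\le B_x$. For some real $q>1$, this set has at most $q^l$ distinct prefixes of each length $l\le t$.

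**Assumption 2.** The loss takes values in $[0,1]$ and is $\rho$-Lipschitz in its first argument.

The lower bounds use a special case of Assumption 1.

**Assumption A.** The number $q\ge2$ is an integer, $d_y=1$, and $\mathcal X_t$ consists of all sequences over a vocabulary $v(0),\dots,v(q-1)$. The maps $v(a)\mapsto1$ and $v(a)\mapsto a$ extend to linear functionals.

**Remark:** Assumption 1 holds for every embedding of $q$ tokens. For a constrained language, it can hold with $q$ much smaller than the vocabulary size. Assumption A covers one-hot codes, all linearly independent embeddings, and the planar embedding $v(a)=(1,a)$. For labels $z=\pm1$, the ramp loss $\min\{1,\max\{0,1-zf/\gamma\}\}$ satisfies Assumption 2 with $\rho=1/\gamma$.

### 3.3. Related concepts and the exponent

The empirical Rademacher complexity is
$$
\mathfrak R_S(\mathcal F_{\ell,t})=\mathbb E\sup_{f\in\mathcal F_t}\frac1n\sum_{i=1}^n\epsilon_i\,\ell(f(X_i),z_i),
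$$
where the $\epsilon_i$ are independent uniform signs.

**Definition 1.** For $d_y=1$ and $\gamma>0$, the *capacity* $N_t(\gamma)$ is the largest $N$ for which there are $X_1,\dots,X_N\in\mathcal X_t$ with the following property. For every $w\in\{\pm1\}^N$, some $f\in\mathcal F_t$ satisfies $w_if(X_i)\ge\gamma$ for all $i$.

**Definition 2.** Let $c>0$ and $y_0=0$. A sequence $y_1,\dots,y_J\ge0$, with $J\ge1$, is *admissible* if
$$
y_1+\dots+y_j\le c\,(1+y_{j-1})\qquad(1\le j\le J). \tag{1}
$$
Let $\Phi(c)$ be the supremum of $y_{J-1}+y_J$ over admissible sequences of all lengths. Set
$$
\theta(c)=\frac{\Phi(c)}{1+\Phi(c)},
$$
with $\theta(c)=1$ when $\Phi(c)=\infty$.

Apart from the additive constant, (1) says that the bids $y_j$ have competitive ratio $c$ in online bidding. The threshold $4$ in the next lemma is classical in that setting [17].

**Lemma 1.** Define $r_0=0$, $r_1=c$ and $r_{j+1}=c(r_j-r_{j-1})$.

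(a) If $c<4$, there is a least $J\ge1$ with $r_{J+1}\le r_{J-1}$. The sequence $r_1,\dots,r_J$ is positive and admissible, $r_0<r_1<\dots<r_{J-1}$, and
$$
\Phi(c)=r_{J-1}+r_J,\qquad \theta(c)<\min\{c,1\}.
$$

(b) If $c\ge4$, then $\theta(c)=1$.

(c) The function $\theta$ is nondecreasing and left-continuous. As $c\uparrow4$,
$$
1-\theta(c)=\exp\left(-\frac{2\pi\log2+o(1)}{\sqrt{4-c}}\right).
$$

For instance, $\Phi(c)=c+c^2$ for $c\le(1+\sqrt5)/2$, and $\Phi(c)=c^3$ from there up to $1+\sqrt2$.

In what follows, we use the notation
$$
c=\frac{2\log M}{\log q},\quad \theta=\theta(c),\quad p=\frac{2\theta}{c}<2,\quad b=2+\frac{B_U}{M},\quad G_t=\frac{2B_xB_WB_VM^t}{M-1}.
$$
Note that $M^p=q^\theta$.

### 3.4. The covering number and the generalization bound

**Theorem 1.** Suppose that Assumption 1 holds and $M<q^2$. For every probability measure $\mu$ on $\mathcal X_t$ and every $\epsilon>0$,
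$$
\log\mathcal N(\mathcal F_t,\epsilon,\mu)\le C\,(tb^2+d_y)\,Z^p\log^6Z,\qquad Z=3+\frac{tb^2G_t}{\epsilon}.
$$
The constant $C$ depends only on $q$ and $M$.

**Theorem 2.** Suppose in addition that Assumption 2 holds. Put
$$
Z_t=3+\rho\,tb^2G_t,\qquad D_t=(tb^2+d_y)\,Z_t^p\log^6Z_t .
$$
Then $\mathfrak R_S(\mathcal F_{\ell,t})\le C\sqrt{D_t/n}$ for every sample. With probability at least $1-\delta$, every $f\in\mathcal F_t$ satisfies
$$
\mathcal R(f)\le\widehat{\mathcal R}(f)+C\sqrt{\frac{D_t}{n}}+3\sqrt{\frac{\log(2/\delta)}{2n}} .
$$
For $d_y=1$ and $\rho=1/\gamma$, we also have $N_t(\gamma)\le CD_t$. The constants depend only on $q$ and $M$.

**Remark for Theorems 1 and 2:** With the other parameters fixed, $D_t\le q^{\theta t}\,\mathrm{poly}(t)$. Neither the width nor the embedding dimension appears, and $B_U$ enters polynomially. The proofs apply to every $1$-Lipschitz, positively homogeneous activation, including Leaky ReLU.

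### 3.5. Sharpness of the exponent

**Theorem 3.** Suppose that Assumption A holds, and fix $B_V,B_W,\gamma>0$.

(a) Fix $M>1$, an integer $L\ge2$ with $M^L>2q$, and $B_U\ge M\sqrt{L+1}$. Then
$$
\theta-\frac2L\le\liminf_{t\to\infty}\frac{\log_qN_t(\gamma)}t\le\limsup_{t\to\infty}\frac{\log_qN_t(\gamma)}t\le\theta .
$$
If instead $B_U\to\infty$ with $\log B_U=o(t)$, then
$$
N_t(\gamma)=q^{\theta t+o(t)}.
$$

(b) Fix $M\ge q^2$ and let $B_U\ge M\sqrt{t+1}$. Then $N_t(\gamma)\ge q^t/t^{C}$ for all large $t$, with $C$ independent of $t$.

(c) Fix $c>0$ and consider the class with Frobenius constraints alone, with $M=B_U=q^{c/2}$. The lower and upper limits in (a) both tend to $\theta(c)$ as $q\to\infty$.

**Remark for Theorem 3:** The value $M=q^2$ separates two regimes. Below it, the class shatters only an exponentially small fraction of all sequences, even if the Frobenius bounds grow subexponentially. At that value, the Frobenius norm of a shift register is enough to shatter an inverse-polynomial fraction.

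## 4. Estimation error bounds

As in [1], we consider an estimator $\widehat f\in\mathcal F_t$ whose empirical risk is within $\Delta_t$ of the infimum over the class. Write $\mathcal E(f)=\mathcal R(f)-\inf_{g\in\mathcal F_t}\mathcal R(g)$ for the excess risk.

**Theorem 4.** (a) Under the conditions of Theorem 2, with probability at least $1-\delta$,
$$
\mathcal E(\widehat f)\le\Delta_t+C\sqrt{\frac{D_t+\log(4/\delta)}n}.
$$

(b) Suppose that Assumption A holds, and use the ramp loss with margin $\gamma$. For every estimator $\widetilde f$, whether or not it takes values in $\mathcal F_t$, there is a distribution for which
$$
\mathbb E\,\mathcal E(\widetilde f)\ge\frac1{12}\min\left\{1,\sqrt{\frac{N_t(\gamma)}n}\right\}.
$$

**Remark:** Let $M<q^2$, and let $B_U\to\infty$ subexponentially. Theorems 3 and 4 show that the minimax sample size for expected excess ramp risk $\epsilon<1/12$ is
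$$
q^{\theta t+o(t)}/\epsilon^2,
$$
where the $o(t)$ term is uniform in $\epsilon$. Empirical risk minimization attains this rate.

## 5. Numerical comparison of the bounds

Table 2 evaluates Lemma 1. An entry $x$ in either of the last two columns means a sample size of $q^{xt}$, up to polynomial factors. The column $\min\{c,1\}$ takes the best earlier growth rate in Table 1 and disregards its dependence on the width.

**Table 2.** Exponents of the sample size.

| $M$ | $c$ | Number of blocks $J$ | $\min\{c,1\}$ | $\theta(c)$ |
|---|---|---|---|---|
| $q^{1/4}$ | $1/2$ | 2 | $1/2$ | $3/7$ |
| $q^{1/2}$ | $1$ | 2 | $1$ | $2/3$ |
| $q$ | $2$ | 3 | $1$ | $8/9$ |
| $q^{3/2}$ | $3$ | 5 | $1$ | $54/55$ |
| $q^2$ | $4$ | unbounded | $1$ | $1$ |

For binary sequences with $M=2$, the norm-based estimate is $4^t$ and counting gives $2^t$. Our rate is $2^{8t/9}$.

## 6. Discussion

On a finite vocabulary, exponential dependence on the length is unavoidable for width-independent bounds on ReLU RNNs. Its rate is governed by a competition between the branching of the inputs, their amplification, and the Frobenius cost of moving information between steps.

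The networks in the lower bound have exponential width. At a fixed width, bounds that count parameters [3, 9] are eventually smaller than ours. For a fixed ratio $B_U/M$, Theorem 3(a) leaves a gap of $2/L$ in the exponent, so the exact rate at small stable rank and small vocabulary remains open. The construction also relies on unbounded hidden states and gives no lower bound for $\tanh$.

## Appendix A. Proof of Lemma 1

(a) Let $\varphi\in(0,\pi/2)$ satisfy $\cos\varphi=\sqrt c/2$. Solving the recurrence gives
$$
r_j=c^{(j+1)/2}\,\frac{\sin j\varphi}{\sin\varphi}. \tag{A.1}
$$
For $j=\lceil\pi/\varphi\rceil-1$ we have $r_{j+1}\le0\le r_{j-1}$. Hence $J$ exists and $J<\pi/\varphi$. Also $J\ge2$, since $r_2=c^2$.

For $1\le j<J$ we have $r_{j+1}>r_{j-1}$, so $r_1,\dots,r_J$ are positive. The recurrence then gives $r_j>r_{j-1}$ for $j<J$. Summing the recurrence shows that (1) holds with equality. Thus $\Phi\ge r_{J-1}+r_J$.

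For the converse, put $u_{-1}=0$ and $u_m=r_m+r_{m+1}$ for $m\ge0$. Then
$$
u_0=c,\qquad u_1=c+c^2,\qquad u_m=c(u_{m-1}-u_{m-2})\quad(m\ge2).
$$
This sequence increases up to $u_{J-1}$, and $u_J\le u_{J-1}$.

Let $y_1,\dots,y_N$ be admissible. Prepending zeros preserves admissibility, so assume $N\ge J$. For $0\le i<J$, multiply the constraint
$$
y_1+\dots+y_{N-i}-cy_{N-i-1}\le c
$$
by $(u_i-u_{i-1})/c\ge0$, and add the results. The right side is $u_{J-1}$. On the left, the coefficient of $y_{N-m}$ is

- $1$ for $m=0$ and $m=1$;
- $u_m/c-(u_{m-1}-u_{m-2})=0$ for $2\le m<J$;
- $(u_{J-1}-u_J)/c\ge0$ for $m=J$;
- $u_{J-1}/c>0$ for $m>J$.

Therefore $y_{N-1}+y_N\le u_{J-1}$, which proves the formula for $\Phi$. In particular $\theta<1$. If $c\le1$, then $J=2$ and $\theta=(c+c^2)/(1+c+c^2)<c$.

(b) For $y_j=2^j-1$ we have $y_1+\dots+y_j=2^{j+1}-2-j\le4(1+y_{j-1})$. Hence $\Phi=\infty$.

(c) Monotonicity is immediate. Multiplying an admissible sequence by a number in $(0,1)$ makes all its constraints strict. It is then admissible for slightly smaller $c$, which proves left-continuity.

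For $1\le c<4$, the sequence $r_1,\dots,r_j$ with $j=\lfloor\pi/\varphi\rfloor-1$ is admissible and has $\sin j\varphi\ge\sin\varphi$. Together with (a) and (A.1), this gives
$$
c^{\lfloor\pi/\varphi\rfloor/2}\le\Phi(c)\le(2\pi/\varphi)\,c^{(\pi/\varphi+1)/2}.
$$
Since $\varphi\sim\sqrt{4-c}/2$ as $c\uparrow4$, the asymptotic formula follows. ∎

## Appendix B. Proof of the generalization bounds

Constants in this appendix depend only on $q$ and $M$.

### B.1. Normalization

Let $H=L^2(\mu)$, regarded as the finite-dimensional space of functions on the support of $\mu$. For $a\in H^d$ and a subspace $E\subset H$, put
$$
\|a\|^2=\sum_i\|a_i\|^2,\qquad \operatorname{dist}(a,E)^2=\sum_i\operatorname{dist}(a_i,E)^2.
$$
Let $P_l$ be the orthogonal projection onto the functions of the first $l$ tokens, with $P_l=I$ for $l\ge t$. Its rank is at most $q^l$. Put $Q_l=I-P_l$. These operators act on $H^d$ coordinatewise.

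Let $\mathcal K$ be the set of $\phi\in H$ such that $|\phi|\le1$ and $|\phi(X)-\phi(X')|\le M^{-l}$ whenever $X$ and $X'$ share their first $l$ tokens. This set is closed and convex, contains $0$, and is mapped into itself by $\sigma$. Every $\phi\in\mathcal K$ satisfies $\|Q_l\phi\|\le M^{-l}$.

Define $\tau:H\to\mathcal K$ by projecting onto the unit ball of $H$, then projecting onto $\mathcal K$, and then applying $\sigma$. The map $\tau$ is $1$-Lipschitz and equals $\sigma$ on $\mathcal K$.

For a network in $\mathcal F_t$, set
$$
\bar U=\frac UM,\quad \bar W=\frac W{B_W},\quad \bar x_s=\frac{(M-1)x_s}{2B_xM^s},\quad g_s=\frac{(M-1)h_s}{2B_xB_WM^s}.
$$
By homogeneity,
$$
g_s=\sigma(a_s),\qquad a_s=\bar Ug_{s-1}+\bar W\bar x_s,\qquad f/G_t=(V/B_V)g_t .
$$
Both $\bar U$ and $\bar W$ are contractions, and $\sum_{s>l}(M-1)M^{-s}=M^{-l}$. Hence $|g_s|,|\bar x_s|\le1/2$. Moreover, each of these vectors changes by at most $M^{-l}$ between inputs sharing their first $l$ tokens.

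Choose positive numbers $\lambda_i\ge|\bar U_{i\cdot}|+|\bar W_{i\cdot}|$ with $\sum_i\lambda_i^2\le b^2$. Then $a_{s,i}/\lambda_i\in\mathcal K$. Define $T_\lambda(a)_i=\lambda_i\tau(a_i/\lambda_i)$. This map is $1$-Lipschitz, and
$$
T_\lambda(a_s)=g_s. \tag{B.1}
$$

### B.2. Two auxiliary lemmas

Fix an integer $k\ge1$ and put $\eta=M^{-k/\theta}$. The first lemma assigns an accuracy to each prefix length.

**Lemma B.1.** There are numbers $e_0,\dots,e_k\ge\eta$, with $e_0=1$ and $e_k=\eta$, such that for $0\le l,m\le k$,
$$
M^{-l}q^{-l/2}\le e_l, \tag{B.2}
$$
$$
\min\{e_l,M^{-m}\}^2\le q^{k-l}e_m^2. \tag{B.3}
$$

**Proof.** For $y\ge0$, let $F(y)$ be the smaller of $c(1+y)$ and the infimum of the sums of admissible sequences ending in $y$. An empty infimum is $\infty$. Then $F\ge0$ and $F(0)=0$. We claim that for $y,y'\in[0,\Phi]$,
$$
c(1+y)+y-\Phi\le F(y),\qquad \min\{F(y'),c(1+y)\}-y'\le F(y). \tag{B.4}
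$$
Both left sides are at most $c(1+y)$. It therefore suffices to bound them by the sum $A<c(1+y)$ of any admissible sequence ending in $y$.

Appending $c(1+y)-A$ to that sequence gives $y+c(1+y)-A\le\Phi$, which is the first bound. If $A+y'\le c(1+y)$, we may append $y'$ instead, so $F(y')\le A+y'$. Otherwise $c(1+y)-y'<A$. This proves the second bound.

Put $R=k/\Phi$, so that $\eta=M^{-k-R}$. To the index $l$ associate $y=(k-l)/R\in[0,\Phi]$, and define $e_l^2=\eta^2q^{RF(y)}$. We have
$$
M^{-2l}=\eta^2q^{Rc(1+y)},\qquad q^{-l}=q^{R(y-\Phi)},\qquad q^{k-l}=q^{Ry}.
$$
Thus (B.4) gives (B.2) and (B.3). It also gives $F(\Phi)=c(1+\Phi)$, so $e_0=1$. ∎

**Lemma B.2.** Suppose that $\Psi\in H^N$ and $\|Q_l\Psi\|\le KM^{-l}$. There is a subspace $E(\Psi,l)$ of dimension at most $2q^l$, containing the range of $P_l$, such that
$$
\operatorname{dist}(B\Psi,E(\Psi,l))\le K\|B\|_F\,e_l
$$
for every matrix $B$ with $N$ columns.

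**Proof.** The operator $w\mapsto\sum_jw_jQ_l\Psi_j$ has Hilbert–Schmidt norm at most $KM^{-l}$. Its singular value of index $\lfloor q^l\rfloor+1$ is therefore at most $KM^{-l}q^{-l/2}\le Ke_l$. Take the span of its first $\lfloor q^l\rfloor$ left singular vectors and the range of $P_l$. Apply the singular value bound to each row of $B$. ∎

### B.3. One recurrent step

Put $\Lambda=32kb^2$. A *frame* is a list $\mathbf E=(E_1,\dots,E_k)$ of subspaces of $H$ with $\dim E_l\le4q^l$. It *resolves* $a\in H^d$ if
$$
\operatorname{dist}(a,E_l)\le\Lambda e_l\qquad(1\le l\le k).
$$
The next lemma carries this property through one step without increasing $\Lambda$.

**Lemma B.3.** Fix a frame $\mathbf E$ and a vector-valued function $\bar x$ with $\|Q_l\bar x\|\le M^{-l}$ for $1\le l\le k$. There is a family of at most $\exp(Cb^2k^4q^k)$ frames, depending only on $\mathbf E$ and $\bar x$, with the following property.

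Let $d$ be arbitrary, let $\mathbf E$ resolve $a\in H^d$, and let $\lambda_i>0$ satisfy $\sum_i\lambda_i^2\le b^2$. Let $A,A'$ be matrices of compatible sizes with $\|A\|_F\le b$ and $\|A'\|_F\le1$. Then there is $\widehat g\in H^d$ such that
$$
\|\widehat g-T_\lambda(a)\|\le2\Lambda\eta
$$
and some frame in the family resolves $A\widehat g+A'\bar x$.

**Proof.** *Step 1: approximation at every level.* Let $\mathcal D_l\subset\mathcal K$ be the image under $\tau$ of a fixed $\eta$-net of the unit ball of $E_l$. We may take $|\mathcal D_l|\le(3/\eta)^{4q^l}$. Put $\mathcal D_0=\{0\}$.

Project $a_i/\lambda_i$ onto $E_l$ and then onto the unit ball. The second projection stays in $E_l$ and does not change the value of $\tau$. Rounding to the net gives $\phi_{il}\in\mathcal D_l$ with
$$
\|\phi_{il}-\tau(a_i/\lambda_i)\|\le\operatorname{dist}(a_i,E_l)/\lambda_i+\eta .
$$
Put $\phi_{i0}=0$ and $g^{(l)}=(\lambda_i\phi_{il})_i$. Then
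$$
\|g^{(l)}-T_\lambda(a)\|\le\Lambda e_l+b\eta\le2\Lambda e_l .
$$
This also holds for $l=0$, because $\|T_\lambda(a)\|\le b$. We take $\widehat g=g^{(k)}$.

Set $\psi_{il}=\phi_{il}-\phi_{i,l-1}$, so that $\|Q_m\psi_{il}\|\le2M^{-m}$. Applying (B.3) with $l$ and with $l-1$ gives
$$
\sum_i\lambda_i^2\|Q_m\psi_{il}\|^2
\le\min\{2\Lambda(e_l+e_{l-1}),\,2bM^{-m}\}^2
\le16\Lambda^2q^{k-l+1}e_m^2. \tag{B.5}
$$

*Step 2: sampling.* Ignore the indices $i$ with $A_{\cdot i}=0$. Put $\Gamma=320qk^2$. Form a random set $\mathcal I$ by including each pair $(i,l)$, with $1\le l\le k$, independently with probability
$$
\pi_{il}=\min\{1,\Gamma q^{k-l}|A_{\cdot i}|^2\}.
$$
The random function
$$
\widetilde a=\sum_{(i,l)\in\mathcal I}\frac{\lambda_i}{\pi_{il}}A_{\cdot i}\psi_{il}
$$
has mean $A\widehat g$. By independence and (B.5),
$$
\mathbb E\|Q_m(\widetilde a-A\widehat g)\|^2
=\sum_{i,l}(\pi_{il}^{-1}-1)|A_{\cdot i}|^2\lambda_i^2\|Q_m\psi_{il}\|^2
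\le\frac{16qk\Lambda^2e_m^2}{\Gamma}.
$$
By Markov's inequality, each of the following four inequalities fails with probability at most $1/5$:
$$
\sum_{m=1}^k\frac{\|Q_m(\widetilde a-A\widehat g)\|^2}{e_m^2}\le\frac{\Lambda^2}4,\qquad
\sum_{\mathcal I}q^l\le N_0:=5k\Gamma b^2q^k, \tag{B.6}
$$
$$
\sum_{\mathcal I}\frac{|A_{\cdot i}|^2}{\pi_{il}}\le5kb^2,\qquad
\sum_{\mathcal I}\frac{\lambda_i^2}{\pi_{il}}\le5kb^2. \tag{B.7}
$$
Fix a realization satisfying all four.

*Step 3: the new frame.* Let $N=|\mathcal I|\le N_0$. For $(i,l)\in\mathcal I$, define
$$
n_{il}=\left\lceil\frac{N\lambda_i^2}{5kb^2\pi_{il}}\right\rceil,\qquad \Psi_{il}=\sqrt{n_{il}/N}\;\psi_{il}.
$$
If $N=0$, take $\Psi=0$. By (B.7), $\sum n_{il}\le2N$, and so $\|Q_m\Psi\|\le\sqrt8\,M^{-m}$.

We have $\widetilde a=B\Psi$, where the column of $B$ indexed by $(i,l)$ is $\lambda_i\pi_{il}^{-1}\sqrt{N/n_{il}}\,A_{\cdot i}$. Its squared norm is at most $5kb^2|A_{\cdot i}|^2/\pi_{il}$. Hence $\|B\|_F\le5kb^2$.

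The subspaces $E'_m=E(\Psi,m)+E(\bar x,m)$ form a frame, and $E'_m$ contains the range of $P_m$. Lemma B.2 and (B.6) give
$$
\operatorname{dist}(A\widehat g+A'\bar x,E'_m)
\le\|Q_m(A\widehat g-\widetilde a)\|+(5\sqrt8\,kb^2+1)e_m\le\Lambda e_m .
$$

*Step 4: counting.* The new frame is determined by $\bar x$ and the list of coordinates of $\Psi$. The original indices $i$ are not needed. For each $N\le N_0$, there are at most $k^N$ choices of levels and $4^N$ choices of positive integers $n_{il}$ with sum at most $2N$.

Each $\psi_{il}$ lies in $\mathcal D_l-\mathcal D_{l-1}$. By (B.6), these functions can be chosen in at most $(3/\eta)^{8N_0}$ ways. Since $\log(3/\eta)\le Ck$, the logarithm of the total count is at most $CkN_0\le Cb^2k^4q^k$. ∎

### B.4. Proof of Theorem 1

The fixed frame $(E(\bar x_1,l))_l$ resolves $\widehat a_1:=a_1=\bar W\bar x_1$. For $s<t$, apply Lemma B.3 to $\widehat a_s$ with $A=\bar U$, $A'=\bar W$ and $\bar x=\bar x_{s+1}$. This produces $\widehat g_s$ and a frame resolving
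$$
\widehat a_{s+1}:=\bar U\widehat g_s+\bar W\bar x_{s+1}.
$$
For $s=t$, use $A=V/B_V$, $A'=0$ and $\bar x=0$. With $\widehat g_0=0$, (B.1) gives
$$
\|\widehat g_s-g_s\|\le2\Lambda\eta+\|\widehat a_s-a_s\|\le2\Lambda\eta+\|\widehat g_{s-1}-g_{s-1}\|.
$$
Consequently $f/G_t$ is within $(2t+1)\Lambda\eta$ of $E_k^{d_y}$, where $E_k$ belongs to the final frame. Over all networks, there are at most $\exp(Ctb^2k^4q^k)$ final frames.

Since $\|f/G_t\|\le1$, it remains to take an $\eta$-net of the unit ball of each $E_k^{d_y}$. We obtain a cover of $\mathcal F_t$ with radius at most
$$
4t\Lambda\eta G_t=128\,k\,tb^2G_tM^{-k/\theta}
$$
and logarithmic size at most $C(tb^2+d_y)k^4q^k$.

Choose the least $k\ge1$ with $128kZM^{-k/\theta}\le1$. The radius is then at most $\epsilon$. Minimality gives $k\le C\log Z$ and $q^k=(M^{k/\theta})^p\le C(kZ)^p$. Since $p<2$, the theorem follows. ∎

### B.5. Proof of Theorem 2

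Let $\mu$ be the empirical distribution of the inputs. An $\epsilon/\rho$-cover of $\mathcal F_t$ gives an $\epsilon$-cover of the loss class on the sample. Dudley's entropy integral [19] for a $[0,1]$-valued class yields
$$
\mathfrak R_S(\mathcal F_{\ell,t})\le\frac C{\sqrt n}\int_0^1\sqrt{\log\mathcal N(\mathcal F_t,\epsilon/\rho,\mu)}\,d\epsilon
\le C\sqrt{\frac{D_t}n}\int_0^1\epsilon^{-p/2}\Big(1+\log\frac1\epsilon\Big)^3d\epsilon .
$$
The last integral is finite because $p<2$.

By [20, Theorem 3.3], with probability at least $1-\delta$,
$$
\sup_{f\in\mathcal F_t}\big(\mathcal R(f)-\widehat{\mathcal R}(f)\big)\le2\mathfrak R_S(\mathcal F_{\ell,t})+3\sqrt{\frac{\log(2/\delta)}{2n}}.
$$
This gives the generalization bound.

Finally, take a shattered set of size $N_t(\gamma)$ and give every point the label $1$. The ramp loss class realizes every vector of zeros and ones on this sample, so its Rademacher complexity is $1/2$. Therefore $N_t(\gamma)\le CD_t$. ∎

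## Appendix C. Proof of Theorem 3

Constants in this appendix may depend on $q,M,B_V,B_W,\gamma$ and the embedding. They do not depend on $t$, $L$ or the number of blocks.

### C.1. The construction

**Lemma C.1.** There is a constant $C_1$ such that the following holds for $t\ge C_1$. Put $\nu=M(1-1/t)$. Suppose that the integer $L\le t$ satisfies $\nu^L\ge2q$ and $B_U\ge M\sqrt{L+1}$.

Let $0=k_0<k_1<\dots<k_J=k\le t-J-1$ be integers. Put $n_j=k_j$ for $j<J$ and $n_J=k_J-k_{J-1}$. If
$$
n_1+\dots+n_j+\frac{2t}L+C_1j\log t\le c\,(t-k+k_{j-1})\qquad(1\le j\le J), \tag{C.1}
$$
then $N_t(\gamma)\ge q^k/2$.

**Proof.** We use the $q^k$ token sequences $(a_1,\dots,a_k,0,\dots,0)$. Block $j$, denoted by $a^{(j)}$, occupies the positions $k-k_j<i\le k-k_{j-1}$. Its length is $m_j=k_j-k_{j-1}$. Thus block $J$ is the oldest.

*Step 1: tables.* Put $\chi(u)=\cos(2\pi u/q)+\sin(2\pi u/q)$. The Hartley matrix $(q^{-m/2}\chi(\xi\cdot a))$, indexed by $\xi,a\in\{0,\dots,q-1\}^m$, is symmetric and orthogonal.

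Let $T_0$ be a $\pm1$ labeling of our sequences. Obtain $T_j$ by applying this transform in blocks $1,\dots,j$. Then $T_j$ is a function of $\xi_1,\dots,\xi_j$ and $a^{(j+1)},\dots,a^{(J)}$, and
$$
T_{j-1}=q^{-m_j/2}\sum_{\xi_j}\chi(\xi_j\cdot a^{(j)})\,T_j. \tag{C.2}
$$
For a uniformly random labeling, each entry of $T_j$ is a combination of independent signs with a unit coefficient vector. By Hoeffding's inequality, all entries of all tables are at most $t$ in absolute value, except with probability at most $2tq^te^{-t^2/2}<1/2$.

We will realize $\gamma T_0$ whenever this bound on the entries holds. More than half of all labelings are then realized. The Sauer–Shelah lemma [21] says that more than $\sum_{i<r}\binom Ni$ labelings of $N$ points shatter $r$ of them. It therefore gives a shattered subset of size at least $q^k/2$.

*Step 2: a register and a clock.* Connect $L$ units in a directed cycle with weights $\nu$, and feed $\omega a_s$ into one of them. Add a clock unit with self-weight $\nu$ and input $\omega$. By Assumption A, a sufficiently small constant $\omega>0$ ensures $\|W\|_F\le B_W$. No other unit receives external input.

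All these preactivations are nonnegative, so the states are
$$
h_s^{r}=\omega\sum_{\substack{i\le s\\ s-i\equiv r\ (\mathrm{mod}\ L)}}\nu^{s-i}a_i\quad(0\le r<L),\qquad h_s^*=\omega\sum_{i\le s}\nu^{s-i}.
$$
The corresponding block of $U$ is $\nu$ times a permutation matrix of order $L+1$.

The remaining units form an acyclic network fed by this block. Each of them is used at one designated time, and its values at other times do not affect $f$. We bound the sum of the squares of their incoming weights, which we call their *cost*.

*Step 3: reading the tokens.* Fix $j$ and put $s=t-j-1\ge k$. Each $h_s^r$ takes at most $P=q^{\lceil t/L\rceil}$ values $\zeta$, all in $[0,qh_s^*]$. For each $r$ and each such value, introduce a reader unit whose state at time $t-j$ is
$$
\kappa\,\sigma(h_s^r-\zeta),\qquad \kappa^2=\frac1{t^5P(1+q^2)}.
$$
Its incoming weights are $\kappa$ from the register and $-\kappa\zeta/h_s^*$ from the clock. The total cost of the readers, over all $j$, is at most $JLP\kappa^2(1+q^2)\le t^{-3}$.

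Suppose that two sequences differ at a position $i$ stored in $h_s^r$. Let $i'\le i$ be the first position stored in that unit at which they differ. Their values of $h_s^r$ differ by at least
$$
\omega\nu^{s-i'}\left(1-\frac{q-1}{\nu^L-1}\right)\ge\frac{\omega\nu^{s-i}}2 .
$$
Thus $a_i$ is a function of $h_s^r$ that vanishes at $0$ and has Lipschitz constant at most $2q/(\omega\nu^{s-i})$. Linear interpolation expresses $a_i$ as a combination of at most $P$ readers. Each coefficient is at most $4q/(\kappa\omega\nu^{s-i})$ in absolute value.

We have $\nu^{s-i}\ge M^{s-i}/4$, and $t-i\ge t-k+k_{j-1}$ in block $j$. Hence every token in that block is a linear function of the state at time $t-j$, with squared coefficient norm at most
$$
K_j=Ct^5M^{2j}\,q^{\,2t/L-c(t-k+k_{j-1})}. \tag{C.3}
$$
The constant $1$ can be read from the clock within the same bound.

*Step 4: selecting from the tables.* Put $\beta_0=\chi(0)$ and $\beta_r=\chi(r)-\chi(r-1)$ for $r\ge1$, so that $|\beta_r|\le3$. For an integer $0\le u\le tq^2$ and $|T|\le1/2$,
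$$
\chi(u)T=\sum_{r=0}^{tq^2}\beta_r\Big[\sigma\big(u-r+\tfrac12+T\big)-\sigma\big(u-r+\tfrac12\big)\Big]. \tag{C.4}
$$
Indeed, the bracket equals $T$ when $r\le u$ and $0$ otherwise.

Put $\bar T_j=T_j/(2t)$ for $j<J$, and $\bar T_J=1/2$. Define amplitudes $\alpha_j>0$ by
$$
\alpha_j^2=t^{7j}q^{n_1+\dots+n_{j-1}}.
$$
We arrange that, at time $t-j+1$, the units of layer $j$ have the states
$$
\alpha_j\,\sigma\big(\xi_j\cdot a^{(j)}-r+\tfrac12+\iota\bar T_j\big),\qquad 0\le r\le tq^2,\quad\iota\in\{0,1\}.
$$
These units are also indexed by $(\xi_1,\dots,\xi_j)$ when $j<J$, and by $\xi_J$ alone when $j=J$. Layer $j$ therefore has at most $Ctq^{n_j}$ units.

The term $\alpha_j(\xi_j\cdot a^{(j)}-r+\frac12)$ comes from the readers and the clock. By (C.3), its cost over the whole layer is at most
$$
Ct^3q^{n_j}\alpha_j^2K_j
\le Ct^8(M^2t^7)^j\,q^{\,n_1+\dots+n_j+2t/L-c(t-k+k_{j-1})}.
$$
By (C.1), this is at most $t^{-5}$ when $C_1$ is large enough. The same estimate covers the constant $\bar T_J$.

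For $j<J$, (C.2) and (C.4) express $\bar T_j$ as a linear function of layer $j+1$ at time $t-j$. When $j+1=J$, the entries of $T_J$ do not depend on the input, and we place the factors $T_J/t\in[-1,1]$ in the coefficients. In either case, there are at most $Ctq^{m_{j+1}}$ coefficients, each bounded by $3q^{-m_{j+1}/2}/\alpha_{j+1}$. Their squared norm is at most $Ct/\alpha_{j+1}^2$.

Supplying $\alpha_j\bar T_j$ to the whole of layer $j\ge1$ therefore costs at most
$$
Ct^2q^{n_j}\alpha_j^2/\alpha_{j+1}^2=Ct^{-5}.
$$
For $j=0$, the same representation gives the output $\gamma T_0=2t\gamma\bar T_0$ at time $t$. It has $\|V\|_F^2\le Ct^3/\alpha_1^2=Ct^{-4}\le B_V^2$.

*Step 5: the norms of $U$.* The total cost outside the register and clock is at most $t^{-3}+Ct^{-4}\le t^{-2}$. Consequently
$$
\|U\|_\sigma\le\nu+1/t\le M,\qquad \|U\|_F\le\nu\sqrt{L+1}+1/t\le B_U .
$$
The network belongs to $\mathcal F_t$. ∎

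### C.2. Choice of the blocks

(a) The upper bound follows from Theorem 2 when $c<4$, and from $N_t(\gamma)\le q^t$ otherwise.

For the lower bound, first let $c<4$. Since $M^L>2q$, we can choose $\varepsilon$ with $2/(cL)<\varepsilon<1$. Take $r_1,\dots,r_J$ from Lemma 1, and set
$$
R=\frac{(1-\varepsilon)t}{1+\Phi},\qquad n_j=\lfloor Rr_j\rfloor,\qquad k_j=n_j\ (j<J),\qquad k=n_{J-1}+n_J .
$$
Then $t-k\ge R+\varepsilon t$. By admissibility,
$$
c(t-k+k_{j-1})\ge cR(1+r_{j-1})+c\varepsilon t-c\ge n_1+\dots+n_j+c\varepsilon t-c .
$$
Since $c\varepsilon>2/L$ and $J$ is fixed, all hypotheses of Lemma C.1 hold for large $t$. Also $k\ge\theta(1-\varepsilon)t-2$. Letting $\varepsilon\downarrow2/(cL)$ and using $\theta<c$ gives the lower bound $\theta-2/L$.

If $c\ge4$, apply this result to the subclass with spectral bound $M'<q^2$, and let $M'\uparrow q^2$. The condition $(M')^L>2q$ holds near the limit because $L\ge2$. By Lemma 1(c), the corresponding exponent tends to $1$.

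If $B_U\to\infty$, every fixed $L$ is eventually available. If also $\log B_U=o(t)$, the upper bound remains $q^{\theta t+o(t)}$. This proves the last assertion of (a).

(b) Take $L=t$, $D=\lceil C_2\log t\rceil$ and $k=t-D$, where $C_2$ is a sufficiently large constant. Let $J$ be least with $(2^J-1)D\ge k$, and put $k_j=(2^j-1)D$ for $j<J$. For large $t$ we have $J+1\le D$. Moreover,
$$
n_1+\dots+n_j\le(2^{j+1}-2-j)D,\qquad c(t-k+k_{j-1})\ge2^{j+1}D .
$$
The slack $(j+2)D$ implies (C.1). Hence $N_t(\gamma)\ge q^{t-D}/2$.

(c) The upper limit is at most $\theta(c)$ for every $q$. Fix $L\ge2$. For large $q$, part (a) applies to the subclass with spectral bound $B_U/\sqrt{L+1}$. The lower limit is therefore at least
$$
\theta\left(c-\frac{\log(L+1)}{\log q}\right)-\frac2L .
$$
Let $q\to\infty$, use left-continuity, and then let $L\to\infty$. ∎

## Appendix D. Proof of Theorem 4

(a) Fix $f^\circ\in\mathcal F_t$ with $\mathcal E(f^\circ)\le n^{-1/2}$. Then
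$$
\mathcal E(\widehat f)\le\sup_{f\in\mathcal F_t}\big(\mathcal R(f)-\widehat{\mathcal R}(f)\big)+\big(\widehat{\mathcal R}(f^\circ)-\mathcal R(f^\circ)\big)+\Delta_t+n^{-1/2}.
$$
Apply Theorem 2 to the first term and Hoeffding's inequality to the second, each with failure probability $\delta/2$.

(b) We use Assouad's method [22]. Let $N=N_t(\gamma)$. If $N=0$, labels that are independent uniform signs need not make the excess risk of an estimator outside the class nonnegative, so the statement is understood for $N\ge1$. This holds for all large $t$ under the conditions of Theorem 3.

Let $X$ be uniform on a shattered set $X_1,\dots,X_N$, and put $\beta=\frac13\min\{1,\sqrt{N/n}\}$. For $w\in\{\pm1\}^N$, give $X_i$ the label $w_i$ with probability $(1+\beta)/2$, and the opposite label otherwise.

Some member of $\mathcal F_t$ has risk $(1-\beta)/2$. The ramp loss dominates the indicator of $zf\le0$. Hence every function $f$ satisfies
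$$
\mathcal E(f)\ge\frac\beta N\,\#\{i:w_if(X_i)\le0\}.
$$
If two choices of $w$ differ in one coordinate, the Kullback–Leibler divergence between their sample distributions is
$$
\frac nN\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{3n\beta^2}N\le\frac13 .
$$
By Pinsker's inequality, their total variation distance is less than $1/2$. For uniform $w$, any estimator therefore gets each sign wrong with probability at least $1/4$. Its average excess risk is at least $\beta/4$, so the bound holds for some $w$. ∎
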